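# Distributed Envelope Pursuit: Sparse Learning in Õ(k) Rounds without Data Similarity

Claude

*Autonomous unpublished manuscript*

## Abstract

We study empirical risk minimization over $k$-sparse vectors in $\mathbb R^p$ when the data are split among $m$ machines. Liu et al. (2019) showed that a Newton-type pursuit method reaches the statistical error in logarithmically many rounds, provided that the local Hessians nearly coincide, are Lipschitz, and the iteration starts near the target. Without such similarity, the known round bounds for general losses are polynomial in a condition number or in the dimension. We give a protocol that needs none of the three assumptions. Under restricted strong convexity of the local risks, and for any partition of the data, it returns a $k$-sparse vector with the same order of error in $\widetilde{\mathcal O}(k)$ rounds. The condition number, the dimension and the number of machines enter only through logarithms, and each machine uploads ten gradients per round. We also prove that a polynomial dependence on $k$ is unavoidable, even with messages of polynomial length. The results concern communication only: local computation is exponential in $k$.

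## 1 Introduction

Many high-dimensional estimators are defined by minimizing an empirical risk over vectors with few nonzero entries. When $N=mn$ samples are stored on $m$ machines, the problem reads

$$\min_{w\in\mathbb R^p}F(w):=\frac1m\sum_{j=1}^mF_j(w)\quad\text{s.t.}\quad\|w\|_0\le k,\tag{1}$$

where $F_j(w)=\frac1n\sum_{i=1}^nf(w;x_{ji},y_{ji})$ is known only to worker $j$. In one *round*, a master broadcasts a message and every worker replies.

For a $k$-sparse target $\bar w$ and a restricted strong convexity constant $\mu$, the usual goal is an estimation error of order $\sqrt k\|\nabla F(\bar w)\|_\infty/\mu$. We ask how many rounds this takes when the local risks need not resemble each other.

### 1.1 Related work and motivation

**Newton-type pursuit.** The DINPS method of Liu et al. (2019) adapts DANE (Shamir et al., 2014) to (1). With unit step size, their Theorem 2 assumes the following for some $\theta\in(0,1)$:

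- (a) each $F_j$ is restricted $\mu_{3k}$-strongly convex and has a restricted Lipschitz Hessian;
- (b) $\max_j\|\nabla^2F_j(\bar w)-\nabla^2F(\bar w)\|\le\theta\mu_{3k}/6.48$, and $\|\nabla F(\bar w)\|_\infty$ is sufficiently small;
- (c) the initial point is sufficiently close to $\bar w$.

After logarithmically many rounds, it guarantees

$$\|w^{(t)}-\bar w\|\le\frac{7.62\sqrt k\,\|\nabla F(\bar w)\|_\infty}{(1-\theta)\mu_{3k}}.\tag{2}$$

For randomly partitioned $L$-smooth losses, they obtain the Hessian condition in (b) from $n\gtrsim\kappa^2\log(mp)$, where $\kappa=L/\mu_{3k}$. The $\ell_1$-regularized methods of Wang et al. (2017) and Jordan et al. (2019) also need large local samples.

**Accelerated methods.** Later work lets the Hessians differ by an arbitrary amount $\varrho$ (Yuan & Li, 2020; Hendrikx et al., 2020). For strongly convex problems, Kovalev et al. (2022) need $\widetilde{\mathcal O}(1+\sqrt{\varrho/\mu})$ rounds. This matches a lower bound of Arjevani & Shamir (2015) for a structured class of algorithms.

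Without similarity, Maros & Scutari (2022) obtain $\widetilde{\mathcal O}(\sqrt\kappa)$ iterations for sparse regression. The recent cubic convergence rates on the $\ell_1$ ball (Martínez-Rubio et al., 2026; Loginov et al., 2026) still leave a power of $\kappa$ when restarted.

**Methods insensitive to conditioning.** Cutting-plane protocols for convex problems depend only logarithmically on conditioning, but use $\widetilde{\mathcal O}(p)$ rounds (Tsitsiklis & Luo, 1987). For least squares and some related losses, a sketch with about $k\log p$ rows approximately preserves the objective on sparse vectors (Mai et al., 2023). Such sketches rely on the form of the loss.

**Motivation.** If the support of $\bar w$ were known, a cutting-plane method on that support would need $\widetilde{\mathcal O}(k)$ rounds, however the data were split. We show that the same count is attainable when the support is unknown.

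### 1.2 Overview of our approach and contribution

We introduce Distributed Envelope Pursuit (DEP). The master stores a lower model of every local risk. Each worker decides where to evaluate its own gradient, using a concave rule that keeps the workers from all improving the model in the same place.

Theorem 1 shows that DEP returns a $k$-sparse $\hat w$ with

$$\|\hat w-\bar w\|\le\frac{3.47\sqrt k\,\|\nabla F(\bar w)\|_\infty}{\mu}+\epsilon$$

after

$$\mathcal O\Big(k\log\frac{2p\kappa R}{\epsilon}\cdot\log(4m)\log\log(16m)\Big)\tag{3}$$

rounds, with high probability, where $R\ge\|\bar w\|$.

- **Fewer assumptions.** Of (a)–(c), only restricted strong convexity remains, at order $2k$. There is no separate sample size threshold, and the constant in (2) improves. A gradient Lipschitz constant is needed only inside the logarithm.
- **Logarithmic dependence on conditioning.** To our knowledge, (3) is the first bound for general losses without similarity that is logarithmic in both $\kappa$ and $p$. Up to logarithms, it improves on $\sqrt\kappa$ and $\sqrt{\varrho/\mu}$ once these exceed $k$, and on cutting planes by the factor $p/k$.
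- **A lower bound.** Theorem 2 shows that $\Omega(\sqrt{k\log\kappa})$ rounds are necessary in this setting for $k^2\le\kappa\le2^k$. The purely logarithmic count of DINPS therefore cannot extend to it.

### 1.3 Notation and organization

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $x_+=\max\{x,0\}$, $[m]=\{1,\dots,m\}$, and

$$\mathcal W=\{w\in\mathbb R^p:\|w\|_0\le k,\ \|w\|\le R\}.$$

Logarithms are natural unless a base is shown, and $\widetilde{\mathcal O}$ hides logarithmic factors.

**Organization.** Section 2 describes DEP and Section 3 analyzes it. Section 4 gives the lower bound, Section 5 discusses the origins of the techniques, and Section 6 concludes. The proofs are in Appendices A and B.

## 2 The DEP Method

Worker $j$ knows a restricted strong convexity constant $\mu_j$ for $F_j$. We put $\mu=\frac1m\sum_j\mu_j$ and $\kappa=L/\mu$, where $L\ge\mu$ is a gradient Lipschitz constant. Both notions are defined in Section 3.1. For $v\in\mathcal W$, let

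$$Q_{j,v}(w)=F_j(v)+\langle\nabla F_j(v),w-v\rangle+\frac{\mu_j}2\|w-v\|^2,\qquad Q_v=\frac1m\sum_jQ_{j,v}.$$

A worker transmits $Q_{j,v}$ by sending $v$, $F_j(v)$ and $\nabla F_j(v)$.

Fix $\epsilon\in(0,R]$ and $h=\epsilon/(10\sqrt k\,\kappa)$. Let $U\subset\mathcal W$ be a public $h$-net of $\mathcal W$ that contains $0$. The volume bound, applied on each support, allows

$$2\le|U|\le1+\binom pk\Big(1+\frac{2R}h\Big)^k,\qquad\text{so}\qquad\log|U|=\mathcal O\Big(k\log\frac{2p\kappa R}\epsilon\Big).\tag{4}$$

Let $Z=\{(u+u')/2:u,u'\in U\}$ be the set of midpoints, and note that $U\subseteq Z$. The method has three components.

*Envelope and level.* Let $S_j\subseteq U$ be the set of points reported so far by worker $j$. The master stores

$$\tau_j=\max_{v\in S_j}Q_{j,v},\qquad\tau=\frac1m\sum_j\tau_j,\qquad P(\lambda)=\sum_{z\in Z}(\lambda-\tau(z))_+^{11}.$$

It tries to raise the envelope $\tau$ on all of $Z$, and keeps a ceiling $\bar\lambda$ on the level it has to reach. Each phase fixes a trial level $\lambda<\bar\lambda$. We call $\Delta_t=(\lambda-\tau)_+$, evaluated before round $t$ of the phase, the *deficit*. The master samples test points from $Z$ according to $\Delta_0^{11}$, and $\widehat{\mathbb E}$ denotes the average over these points.

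*Local selection of gradients.* In round $t$, the gain that worker $j$ can contribute at $z$ by reporting $v$ is

$$g_{j,t}(v,z)=\min\Big\{\Delta_t(z),\ \frac1m\big(Q_{j,v}(z)-\tau_j(z)\big)_+\Big\}.$$

For a probability vector $q$ on $U$, let $G^q_{j,t}(z)=\sum_vq_v\,g_{j,t}(v,z)$. Put

$$\gamma=\frac1{\log_2(4m)},\qquad\beta=1-\gamma,\qquad\omega_t=\frac{\Delta_t^{11-\beta}}{\Delta_0^{11}}.$$

The worker solves the concave program

$$\Phi_{j,t}=\max_q\ \widehat{\mathbb E}\big[\omega_t\,(G^q_{j,t})^\beta\big]\tag{5}$$

and samples its reports from a maximizer. With $\beta=1$, all workers might spend their reports on the same few test points. An exponent slightly below one makes each worker spread its effort.

*Level test.* The master compares

$$\Phi_t=\sum_j\Phi_{j,t}\qquad\text{with}\qquad Y_t=\widehat{\mathbb E}\big[(\Delta_t/\Delta_0)^{11}\big]=\widehat{\mathbb E}\big[\omega_t\Delta_t^\beta\big].$$

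We will see that $\Phi_t<Y_t$ certifies that the trial level is too high.

For a failure probability $\delta\in(0,1)$, the phase length, the number of test points and the number of phases are

$$T=\Big\lceil\frac{6+\log(1/\gamma)}\gamma\Big\rceil,\quad M=\big\lceil320\,mT\log|U|\big\rceil,\quad J=\Big\lceil3\log\frac{|U|^2\,(96\sqrt k\,\kappa R^2/\epsilon^2)^{11}}\delta\Big\rceil.\tag{6}$$

**Algorithm 1: Distributed Envelope Pursuit (DEP)**

**Initialization.** Each worker sets $S_j=\{0\}$ and uploads $\mu_j$ and $Q_{j,0}$. The master sets $\bar\lambda=F(0)$.

**For** each of $J$ phases, stopping early if $P(\bar\lambda)=0$:

1. The master chooses $\lambda<\bar\lambda$ with $P(\lambda)=P(\bar\lambda)/2$. It draws $M$ independent test points from the distribution $\pi(z)=\Delta_0(z)^{11}/P(\lambda)$ on $Z$.
2. **For** $t=0,\dots,T-1$:
   - The master broadcasts the values of $\Delta_t$ at the test points. When $t=0$ it also broadcasts the points.
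   - Each worker solves (5), draws ten independent points $v$ from a maximizer, and adds them to $S_j$. It uploads $\Phi_{j,t}$ and the ten functions $Q_{j,v}$.
   - The master updates $\tau$. If $\Phi_t<Y_t$, it *rejects* the level: it sets $\bar\lambda\leftarrow\lambda$ and ends the phase.

**Output.** $\hat w\in\arg\min_{u\in U}\tau(u)$.

## 3 Analysis for Restricted Strongly Convex Functions

### 3.1 Preliminaries

The functions $F_j$ are assumed differentiable. The two conditions below involve only points of $\mathcal W$.

**Definition 1** (Restricted strong convexity). *$F_j$ is $\mu_j$-strongly convex on $\mathcal W$ if $F_j(w)\ge Q_{j,v}(w)$ for all $v,w\in\mathcal W$.*

**Definition 2** (Restricted Lipschitz gradient). *$F$ has an $L$-Lipschitz gradient on $\mathcal W$ if $\|\nabla F(w)-\nabla F(v)\|_\infty\le L\|w-v\|$ for all $v,w\in\mathcal W$.*

Definition 1 follows from restricted strong convexity of order $2k$ in the sense of Liu et al. (2019). Individual constants $\mu_j$ may be zero or negative, as long as their mean $\mu$ is positive.

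### 3.2 Main results

**Theorem 1.** *Assume that each $F_j$ is $\mu_j$-strongly convex on $\mathcal W$ with mean $\mu>0$, and that $F$ has an $L$-Lipschitz gradient on $\mathcal W$ with $L\ge\mu$. Then Algorithm 1 uses at most*

$$1+JT=\mathcal O\Big(\Big(k\log\frac{2p\kappa R}\epsilon+\log\frac1\delta\Big)\log(4m)\log\log(16m)\Big)$$

*rounds. Its output is $k$-sparse and, with probability at least $1-\delta$, satisfies*

$$\|\hat w-\bar w\|\le\frac{2\sqrt{3k}\,\|\nabla F(\bar w)\|_\infty}\mu+\epsilon\qquad\text{for every }\bar w\in\mathcal W.\tag{7}$$

*Proof.* See Appendix A.4. □

The probability refers only to the draws made by the algorithm. The data are arbitrary, and $\|\nabla F(\bar w)\|_\infty$ need not be known. If every nonzero entry of $\bar w$ exceeds the right side of (7) in magnitude, then $\mathrm{supp}(\hat w)\supseteq\mathrm{supp}(\bar w)$.

The proof rests on three lemmas, stated under the assumptions of the theorem. They refer to the level

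$$\lambda^*=\max_{u\in U}\min_{z\in Z}Q_u(z).$$

The envelope would reach this level at once if all workers reported the same, unknown, best point. The first lemma shows that nearly reaching it is enough.

**Lemma 1.** *Let $\xi\ge0$. If $\tau\ge\lambda^*-\xi$ on $Z$, then for every $u\in U$,*

$$\|\hat w-u\|\le\frac{2\sqrt{3k}\,\|\nabla F(u)\|_\infty}\mu+\sqrt{\frac{8\xi}\mu}.$$

The second lemma is the central estimate. The reports of different workers may overlap heavily, so the deficit need not fall much in a given round. The quantity $\Phi_t$ falls regardless.

**Lemma 2.** *In every round of a phase:*

1. *If $\lambda\le\lambda^*$, then $\Phi_t\ge Y_t$.*
2. *We have $\Phi_{t+1}\le\Phi_t^\beta\Psi_t^\gamma$ for a random variable $\Psi_t\ge0$ whose expectation, conditional on everything before the workers' draws in round $t$, is at most $Y_t/2$.*

The third lemma transfers this progress from the test points to all of $Z$.

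**Lemma 3.** *The ceiling always satisfies $\bar\lambda\ge\lambda^*$. Conditional on the state at the start of a phase, the expected value of $P(\bar\lambda)$ at its end is at most $5/8$ of the value at its start.*

The lemmas are proved in Appendices A.1–A.3. We now specialize Theorem 1 to the setting of Corollary 2 of Liu et al. (2019).

**Corollary 1.** *Let each $F_j$ be restricted $\mu_{3k}$-strongly convex, let $\|\nabla^2f(w;x_{ji},y_{ji})\|\le L$ for all $w,i,j$, and let $\bar w\in\mathcal W$. Take $0<\epsilon\le\min\{R,\sqrt k\|\nabla F(\bar w)\|_\infty/(2\mu_{3k})\}$. With no further condition on $n$ or on the partition, DEP attains*

$$\|\hat w-\bar w\|\le\frac{4\sqrt k\,\|\nabla F(\bar w)\|_\infty}{\mu_{3k}}$$

*with probability at least $1-\delta$, within the number of rounds in Theorem 1.*

*Proof.* Definitions 1 and 2 hold with $\mu_j=\mu_{3k}$ and this $L$, and $2\sqrt3+\frac12<4$. □

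**On message size.** As in Liu et al. (2019), we count real numbers. A worker uploads $\mathcal O(p)$ numbers per round. The master broadcasts $\mathcal O(kM)=\widetilde{\mathcal O}(mk^2)$ numbers, so every link has the bandwidth of DINPS when $p\ge kM$.

For smaller $p$, the master can instead relay the $\mathcal O(mp)$ uploaded numbers. The workers then know $\tau$ and $\lambda$, and can take $\widehat{\mathbb E}=\mathbb E_\pi$. The proof is the same, with no sampling error in (11).

**On local computation.** DEP enumerates $U$ and $Z$, whose sizes are $(2p\kappa R/\epsilon)^{\mathcal O(k)}$. The local step of DINPS is also a best subset problem when $k$ equals the target sparsity. However, it admits efficient solvers when $k$ is suitably enlarged, and we do not know such an implementation of DEP.

**On similar data.** When (a)–(c) do hold, DINPS needs fewer rounds than (3). One can run both methods together and report the DINPS iterate until DEP stops. This keeps the guarantee of Liu et al. under their assumptions and adds (7) without them.

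**Implications for distributed sparse logistic regression.** Let

$$F_j(w)=\frac1n\sum_i\log\big(1+e^{-y_{ji}w^\top x_{ji}}\big)+\frac\alpha2\|w\|^2,\qquad y_{ji}\in\{\pm1\},\quad\alpha\ge0.$$

Suppose that any $2k$ coordinates of any feature vector have norm at most $r$. Let $\rho_j$ be the smallest $2k$-sparse eigenvalue of $\frac1n\sum_ix_{ji}x_{ji}^\top$. The second derivative of the logistic loss at $t$ lies in $[e^{-|t|}/4,\,1/4]$, so we may take

$$\mu_j=\alpha+e^{-rR}\rho_j/4,\qquad L=\alpha+r^2/4.$$

For $\alpha>0$, Theorem 1 applies to every split of the data, including one that sorts the samples by label. The number of rounds grows only logarithmically in $1/\alpha$.

## 4 A Lower Bound

The next result shows that the logarithmic count of DINPS is unattainable under the assumptions of Theorem 1. It places no restriction on local computation or on the content of messages.

**Theorem 2.** *For every $C\ge1$ there are $c>0$ and $k_0$ with the following property. Let $k\ge k_0$, $p\ge4k^2$, $k^2\le\kappa\le2^k$ and $m=2$. Consider the pairs $F_1,F_2$ that are $(3/\kappa)$-strongly convex and $3$-smooth on $\mathbb R^p$, and whose average has a $k$-sparse unconstrained minimizer $\bar w$ with $\|\bar w\|\le1$.*

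*Suppose that a randomized protocol exchanges at most $p^C$ bits per round and, on every such pair, attains $\|\hat w-\bar w\|\le1/20$ with probability at least $2/3$. Then it uses at least $c\sqrt{k\log\kappa}$ rounds in the worst case.*

*Proof.* See Appendix B. □

On this class, Theorem 1 gives $\mathcal O(k\log(p\kappa))$ rounds. The two bounds leave a quadratic gap.

## 5 Other Related Work

**Lower models and reweighting.** Envelopes of tangents go back to Kelley (1960), and trial levels to Lemaréchal et al. (1995). Quadratic minorants are used, for example, by Drusvyatskiy et al. (2018). Sampling poorly handled points according to weights is the idea of Clarkson (1995). It appears in distributed learning in Balcan et al. (2012) and in distributed linear programming in Assadi et al. (2019). Our passage from test points to $Z$ is an Occam argument (Blumer et al., 1987).

**Parallel covering.** Overlap between simultaneous choices is the main obstacle in parallel set cover (Berger et al., 1994) and in parallel submodular maximization under matroid constraints (Balkanski et al., 2019; Chekuri & Quanrud, 2019). The round bounds there involve the logarithm of the number of available elements, which here would cost at least a second factor of $k$. Lemma 2 avoids this factor. The utility in (5) belongs to the fairness family of Mo & Walrand (2000).

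**Communication lower bounds.** Arjevani & Shamir (2015) split a chain function between two machines. Theorem 2 combines that device with pointer chasing (Nisan & Wigderson, 1993) and with the polynomial construction of sparse incoherent vectors (DeVore, 2007).

## 6 Conclusion

Restricted strong convexity of the local risks suffices to reach the statistical error of distributed sparse learning in $\widetilde{\mathcal O}(k)$ rounds. Hessian similarity, Hessian continuity and a warm start are unnecessary, and conditioning costs only a logarithm. Two questions remain open: the right exponent of $k$, which lies between $1/2$ and $1$, and whether a comparable round bound is possible with efficient local computation.

## References

Arjevani, Y. and Shamir, O. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

Assadi, S., Karpov, N., and Zhang, Q. Distributed and streaming linear programming in low dimensions. *PODS*, 2019.

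Balcan, M.-F., Blum, A., Fine, S., and Mansour, Y. Distributed learning, communication complexity and privacy. *COLT*, 2012.

Balkanski, E., Rubinstein, A., and Singer, Y. An optimal approximation for submodular maximization under a matroid constraint in the adaptive complexity model. *STOC*, 2019.

Berger, B., Rompel, J., and Shor, P. Efficient NC algorithms for set cover with applications to learning and geometry. *Journal of Computer and System Sciences*, 1994.

Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. Occam's razor. *Information Processing Letters*, 1987.

Chekuri, C. and Quanrud, K. Parallelizing greedy for submodular set function maximization in matroids and beyond. *STOC*, 2019.

Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

DeVore, R. Deterministic constructions of compressed sensing matrices. *Journal of Complexity*, 2007.

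Drusvyatskiy, D., Fazel, M., and Roy, S. An optimal first order method based on optimal quadratic averaging. *SIAM Journal on Optimization*, 2018.

Hendrikx, H., Xiao, L., Bubeck, S., Bach, F., and Massoulié, L. Statistically preconditioned accelerated gradient method for distributed optimization. *ICML*, 2020.

Jordan, M. I., Lee, J. D., and Yang, Y. Communication-efficient distributed statistical inference. *Journal of the American Statistical Association*, 2019.

Kelley, J. E. The cutting-plane method for solving convex programs. *Journal of the SIAM*, 1960.

Kovalev, D., Beznosikov, A., Borodich, E., Gasnikov, A., and Scutari, G. Optimal gradient sliding and its application to distributed optimization under similarity. *NeurIPS*, 2022.

Lemaréchal, C., Nemirovskii, A., and Nesterov, Y. New variants of bundle methods. *Mathematical Programming*, 1995.

Liu, B., Yuan, X.-T., Wang, L., Liu, Q., Huang, J., and Metaxas, D. N. Distributed inexact Newton-type pursuit for non-convex sparse learning. *AISTATS*, 2019.

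Loginov, T., Gasnikov, A., Dorn, Y., Shestakov, A., Tupitsa, N., Osmanov, O., and Dvinskikh, D. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

Mai, T., Munteanu, A., Musco, C., Rao, A., Schwiegelshohn, C., and Woodruff, D. Optimal sketching bounds for sparse linear regression. *AISTATS*, 2023.

Maros, M. and Scutari, G. Acceleration in distributed sparse regression. *NeurIPS*, 2022.

Martínez-Rubio, D., Bullins, B., Guzmán, C., and Molina, M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880, 2026.

Mo, J. and Walrand, J. Fair end-to-end window-based congestion control. *IEEE/ACM Transactions on Networking*, 2000.

Nisan, N. and Wigderson, A. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

Shamir, O., Srebro, N., and Zhang, T. Communication-efficient distributed optimization using an approximate Newton-type method. *ICML*, 2014.

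Tsitsiklis, J. N. and Luo, Z.-Q. Communication complexity of convex optimization. *Journal of Complexity*, 1987.

Wang, J., Kolar, M., Srebro, N., and Zhang, T. Efficient distributed learning with sparsity. *ICML*, 2017.

Yuan, X.-T. and Li, P. On convergence of distributed approximate Newton methods: Globalization, sharper bounds and beyond. *Journal of Machine Learning Research*, 2020.

## A Proofs for Section 3

### A.1 Proof of Lemma 1

Fix $u\in U$ and put $\nu=\sqrt{3k}\,\|\nabla F(u)\|_\infty$. For $z\in Z$ the vector $z-u$ is $3k$-sparse, so

$$Q_u(z)\ge F(u)-\nu\|z-u\|+\frac\mu2\|z-u\|^2\ge F(u)-\frac{\nu^2}{2\mu}.$$

Hence $\lambda^*\ge F(u)-\nu^2/(2\mu)$.

Each $\tau_j-\frac{\mu_j}2\|\cdot\|^2$ is a maximum of affine functions, so $\tau$ is $\mu$-strongly convex on $\mathbb R^p$. By the choice of $\hat w$ and Definition 1, $\tau(\hat w)\le\tau(u)\le F(u)$. The midpoint $z=(\hat w+u)/2$ belongs to $Z$, and therefore

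$$F(u)-\frac{\nu^2}{2\mu}-\xi\le\tau(z)\le F(u)-\frac\mu8\|\hat w-u\|^2.$$

This gives $\|\hat w-u\|^2\le4\nu^2/\mu^2+8\xi/\mu$, which implies the claim. □

### A.2 Proof of Lemma 2

The choice of $\gamma$ gives $\frac12\le\beta<1$ and $m^\gamma\le2$. Every test point has $\Delta_0>0$. Since the functions $\tau_j$ only increase, $\Delta_t$, $\omega_t$ and $g_{j,t}$ are pointwise nonincreasing in $t$.

**Part 1.** Let $u$ attain the maximum that defines $\lambda^*$. For every $z\in Z$,

$$\frac1m\sum_j\big(Q_{j,u}(z)-\tau_j(z)\big)_+\ge\big(Q_u(z)-\tau(z)\big)_+\ge\Delta_t(z).$$

Capping each of the $m$ terms at $\Delta_t(z)$ preserves this inequality, so $\sum_jg_{j,t}(u,z)\ge\Delta_t(z)$. Since $x\mapsto x^\beta$ is subadditive, $\sum_jg_{j,t}(u,z)^\beta\ge\Delta_t(z)^\beta$. Taking $q$ in (5) to be the point mass at $u$, for every $j$, gives

$$\Phi_t\ge\widehat{\mathbb E}\big[\omega_t\Delta_t^\beta\big]=Y_t.$$

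**Part 2, the inequality.** Let $q_j$ be the maximizer chosen by worker $j$, and define

$$G_j=G^{q_j}_{j,t},\qquad\Psi_{j,t}=\widehat{\mathbb E}\big[\omega_{t+1}G_j^\beta\big],\qquad\Psi_t=\sum_j\Psi_{j,t}.$$

Take any probability vector $q$ and write $G=G^q_{j,t}$. On $[0,1]$, the function

$$s\mapsto\widehat{\mathbb E}\big[\omega_t\big((1-s)G_j+sG\big)^\beta\big]$$

is maximal at $s=0$. No test point can have $\omega_t>0$, $G_j=0$ and $G>0$, since the right derivative at zero would then be $+\infty$. Points with $\omega_tG_j=0$ thus contribute nothing to this function, to $\Psi_{j,t}$, or to $\widehat{\mathbb E}[\omega_{t+1}G^\beta]$. We count their terms as zero in the next two displays.

The right derivative at zero is nonpositive, which says that

$$\widehat{\mathbb E}\big[\omega_tG_j^{-\gamma}G\big]\le\widehat{\mathbb E}\big[\omega_tG_j^\beta\big]=\Phi_{j,t}.\tag{8}$$

Now use $G^q_{j,t+1}\le G$, then Hölder's inequality with exponents $1/\beta$ and $1/\gamma$, and finally $\omega_{t+1}\le\omega_t$ together with (8):

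$$\widehat{\mathbb E}\big[\omega_{t+1}(G^q_{j,t+1})^\beta\big]\le\widehat{\mathbb E}\Big[\big(\omega_{t+1}G_j^{-\gamma}G\big)^\beta\big(\omega_{t+1}G_j^\beta\big)^\gamma\Big]\le\Phi_{j,t}^\beta\Psi_{j,t}^\gamma.$$

Maximizing over $q$ gives $\Phi_{j,t+1}\le\Phi_{j,t}^\beta\Psi_{j,t}^\gamma$. Summing over $j$ and applying Hölder's inequality again gives $\Phi_{t+1}\le\Phi_t^\beta\Psi_t^\gamma$.

**Part 2, the expectation.** Condition on everything before the draws $v_{j,i}$, $j\in[m]$, $i\in[10]$, of round $t$. A test point with $\Delta_t(z)=0$ contributes nothing to $\Psi_t$. Fix one with $\Delta_t(z)>0$ and put

$$X_{j,i}=\frac{g_{j,t}(v_{j,i},z)}{\Delta_t(z)}\in[0,1],\qquad\Lambda=\sum_j\frac{G_j(z)}{\Delta_t(z)}.$$

The $X_{j,i}$ are independent, and their means sum to $10\Lambda$. The round raises $\tau(z)$ by at least $\Delta_t(z)\sum_j\max_iX_{j,i}$. Hence

$$\frac{\Delta_{t+1}(z)}{\Delta_t(z)}\le\Big(1-\sum_j\max_iX_{j,i}\Big)_+\le\exp\Big(-\frac1{10}\sum_{j,i}X_{j,i}\Big).$$

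Since $11-\beta\ge10$, it follows that $\omega_{t+1}(z)\le\omega_t(z)\exp(-\sum_{j,i}X_{j,i})$. On $[0,1]$ we have $e^{-x}\le1-(1-e^{-1})x$. By independence,

$$\mathbb E\,\omega_{t+1}(z)\le\omega_t(z)\,e^{-b\Lambda},\qquad b=10(1-e^{-1}).$$

Concavity gives $\sum_jG_j(z)^\beta\le m^\gamma(\Lambda\Delta_t(z))^\beta\le2\Lambda^\beta\Delta_t(z)^\beta$. Since $be>16$,

$$\sup_{\Lambda\ge0}\Lambda^\beta e^{-b\Lambda}=\Big(\frac\beta{be}\Big)^\beta\le16^{-\beta}\le\frac14.$$

Combining the last three bounds,

$$\mathbb E\Big[\omega_{t+1}(z)\sum_jG_j(z)^\beta\Big]\le\frac12\,\omega_t(z)\Delta_t(z)^\beta.$$

Averaging over the test points gives $\mathbb E\Psi_t\le Y_t/2$. □

### A.3 Proof of Lemma 3

We have $0\in Z$ and $Q_u(0)\le F(0)$ for all $u\in U$, so initially $\bar\lambda\ge\lambda^*$. By Lemma 2(1), a rejected level exceeds $\lambda^*$. This proves the first claim. For the second, condition on the state at the start of a phase.

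**Progress on the test points.** Let $A_t$ be the event that no rejection occurs in rounds $0,\dots,t$. It is determined before the workers' draws in round $t$. Put $\varphi_t=\mathbb E[\Phi_t\mathbf 1_{A_t}]$. Since $g_{j,0}\le\Delta_0$, we have $\varphi_0\le m$.

On $A_t$ we have $Y_t\le\min\{1,\Phi_t\}$. Lemma 2(2) and Hölder's inequality therefore give

$$\varphi_{t+1}\le\varphi_t^\beta\big(\mathbb E[\Psi_t\mathbf 1_{A_t}]\big)^\gamma\le\varphi_t^\beta\Big(\frac{\min\{1,\varphi_t\}}2\Big)^\gamma.\tag{9}$$

First, (9) implies $\varphi_t\le m^{\beta^t}$. At $t_1=\lceil\gamma^{-1}\log(1/\gamma)\rceil$ we have $\beta^{t_1}\le\gamma$, so $\varphi_{t_1}\le2$.

Second, (9) implies $\varphi_{t+1}\le2^{-\gamma}\varphi_t$. By (6), $T-1\ge t_1+\lceil4/\gamma\rceil$, so $\varphi_{T-1}\le1/8$.

Let $A=A_{T-1}$ be the event that the level is never rejected. On $A$ we have $Y_T\le Y_{T-1}\le\Phi_{T-1}$, and thus

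$$\mathbb E[Y_T\mathbf 1_A]\le\frac18.\tag{10}$$

**Progress on $Z$.** Consider all ways of adding a sequence of $10T$ points of $U$ to each $S_j$. Each produces a deficit $\Delta'$, and hence a function $(\Delta'/\Delta_0)^{11}$ from the support of $\pi$ to $[0,1]$. Let $\mathcal G$ be the family of these functions.

This family does not depend on the test points and has at most $|U|^{10mT}$ members. It contains the constant $1$, obtained by adding only the point $0$. By Hoeffding's lemma and the maximal inequality for sub-Gaussian variables,

$$\mathbb E\max_{\psi\in\mathcal G}\big(\mathbb E_\pi\psi-\widehat{\mathbb E}\psi\big)\le\sqrt{\frac{10mT\log|U|}{2M}}\le\frac18.\tag{11}$$

The maximum is nonnegative because $1\in\mathcal G$.

Let $P$ and $P'$ be the potentials built from the envelopes at the start and at the end of the phase. On $A$, the function $\psi=(\Delta_T/\Delta_0)^{11}$ belongs to $\mathcal G$. It satisfies $\mathbb E_\pi\psi=P'(\lambda)/P(\lambda)$ and $\widehat{\mathbb E}\psi=Y_T$. So (10) and (11) give

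$$\mathbb E[P'(\lambda)\mathbf 1_A]\le\frac{P(\lambda)}4.\tag{12}$$

**Progress at the ceiling.** Let $\bar\lambda$ be the ceiling at the start of the phase. If the level is rejected, the new potential is $P'(\lambda)\le P(\lambda)=P(\bar\lambda)/2$.

Otherwise the ceiling is unchanged. The function $x\mapsto x_+^{11}$ is convex, so raising $\tau(z)$ lowers the term of $z$ at level $\bar\lambda$ at least as much as at level $\lambda$. Hence

$$P'(\bar\lambda)\le P(\bar\lambda)-P(\lambda)+P'(\lambda)=\frac{P(\bar\lambda)}2+P'(\lambda).$$

By (12), the expected new potential is at most $P(\bar\lambda)/2+P(\bar\lambda)/8$. □

### A.4 Proof of Theorem 1

The round count follows from (4) and (6).

If $\sqrt{3k}\,\|\nabla F(\bar w)\|_\infty\ge\mu R$, then (7) holds for this $\bar w$ because $\|\hat w-\bar w\|\le2R$. We may therefore assume that some $\bar w\in\mathcal W$ has $\|\nabla F(\bar w)\|_\infty\le\mu R\le LR$. Definition 2 then gives $\|\nabla F(0)\|_\infty\le2LR$.

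At initialization $\tau=Q_0$ and $\bar\lambda=F(0)$. Every $z\in Z$ is $2k$-sparse with $\|z\|\le R$, so

$$\bar\lambda-\tau(z)\le\sqrt{2k}\,R\,\|\nabla F(0)\|_\infty\le3\sqrt k\,LR^2.$$

Put $\xi=\mu\epsilon^2/32$. The initial potential is then at most $|U|^2(96\sqrt k\,\kappa R^2/\epsilon^2)^{11}\xi^{11}$. By Lemma 3, the choice of $J$, and $(5/8)^3<1/e$, the final potential has expectation at most $\delta\xi^{11}$. By Markov's inequality, it is at most $\xi^{11}$ with probability at least $1-\delta$. On this event,

$$\tau\ge\bar\lambda-\xi\ge\lambda^*-\xi\quad\text{on }Z.$$

Now take any $\bar w\in\mathcal W$ and choose $u\in U$ with $\|u-\bar w\|\le h$. Lemma 1 and Definition 2 give

$$\|\hat w-\bar w\|\le\frac{2\sqrt{3k}\,\|\nabla F(\bar w)\|_\infty}\mu+\big(2\sqrt{3k}\,\kappa+1\big)h+\frac\epsilon2.$$

The middle term is at most $\epsilon/2$ by the choice of $h$. □

## B Proof of Theorem 2

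In the pointer chasing problem, Alice holds $f_A:[H]\to[H]$ and Bob holds $f_B:[H]\to[H]$. Starting from $i_0=1$, set $i_t=f_t(i_{t-1})$ for $1\le t\le\ell$, where $f_t=f_A$ for odd $t$ and $f_t=f_B$ for even $t$. We use the following published result.

**Fact** (Nisan & Wigderson, 1993). *There are absolute constants $c_1,c_2>0$ such that the following holds. Every randomized protocol that uses at most $\ell-2$ alternating messages, and computes $i_\ell$ with probability at least $2/3$ on every input, communicates at least $c_1H/\ell^2-c_2\ell\log H$ bits.*

**Parameters.** Set

$$D=2\lceil C\rceil+5,\qquad\ell=\Big\lfloor\frac{\sqrt{k\log_2\kappa}}{16D}\Big\rfloor,\qquad q=\Big\lfloor\frac k{2\ell}\Big\rfloor,\qquad\eta=\frac Dq,\qquad\mu=\frac3\kappa.$$

We take $k_0$ large in terms of $C$. Since $\kappa\le2^k$, we have $\ell\le k/(16D)$ and $q\ge k/(4\ell)$. Hence

$$\eta\le\frac{4D\ell}k\le\frac14,\qquad\eta\ell\le\frac{\log_2\kappa}{64}.$$

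Using $(1-\eta)^{-1}\le4^\eta$ and $k\le\sqrt\kappa$, we obtain for large $k_0$

$$3\ell\sqrt\mu\,(1-\eta)^{-2\ell}\le3\sqrt3\,\kappa^{\frac14-\frac12+\frac1{16}}\sqrt{\log_2\kappa}\le\frac12.\tag{13}$$

**Sparse codewords.** Choose a prime $B\in[p/(2k),p/k]$. Then $B\ge\sqrt p\ge q$. Fix $q$ distinct elements of the field $\mathbb F_B$. To each polynomial of degree at most $D$ over $\mathbb F_B$, assign the vector in $\mathbb R^{qB}$ that equals $q^{-1/2}$ on its graph over these elements and is zero elsewhere.

This gives $H=B^{D+1}\ge p^{C+3}$ nonnegative $q$-sparse unit vectors $u_1,\dots,u_H$. Distinct polynomials agree at no more than $D$ points, so

$$0\le\langle u_i,u_{i'}\rangle\le\eta\qquad\text{for }i\ne i'.$$

**The functions.** Extend the pointer sequence by letting $f_t$ be the identity for $\ell<t\le2\ell$. Since $2\ell qB\le p$, we can single out disjoint blocks $x^1,\dots,x^{2\ell}\in\mathbb R^{qB}$ of $w\in\mathbb R^p$. Let $x^0=u_1$ be a constant. Define the nonempty polyhedra

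$$K_t=\big\{(x,x'):\langle u_i,x\rangle-(1-\eta)\langle u_{f_t(i)},x'\rangle\le\eta\ \text{ for all }i\in[H]\big\},$$

and let

$$F_1(w)=\frac\mu2\|w\|^2+\sum_{t\text{ odd}}\mathrm{dist}^2\big((x^{t-1},x^t),K_t\big).$$

Define $F_2$ in the same way with even $t$. Alice knows $F_1$ and Bob knows $F_2$.

A squared distance to a closed convex set is convex and $2$-smooth, and the distance terms within each $F_j$ involve disjoint blocks. Hence both functions are $\mu$-strongly convex and $3$-smooth.

**The minimizer.** For $a\in\mathbb R^{2\ell}$, let $w(a)$ have blocks $x^t=a_tu_{i_t}$ and zeros elsewhere. Put $a_0=1$ and

$$s=1+(1-\eta)^2,\qquad e_t=\big(a_{t-1}-(1-\eta)a_t-\eta\big)_+,\qquad\phi(a)=\frac\mu2\sum_{t=1}^{2\ell}a_t^2+\frac1{2s}\sum_{t=1}^{2\ell}e_t^2.$$

Suppose that $a\in[0,1]^{2\ell}$. Projecting $(x^{t-1},x^t)$ onto the halfspace of $K_t$ with index $i_{t-1}$ gives

$$\Big(\big(a_{t-1}-e_t/s\big)u_{i_{t-1}},\ \big(a_t+(1-\eta)e_t/s\big)u_{i_t}\Big).$$

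The first coefficient lies in $[0,1]$ and the second is nonnegative, so this point satisfies every other constraint of $K_t$. It is therefore the projection onto $K_t$. The gradient of a squared distance is twice the displacement from the projection. Consequently, block $t$ of $\nabla F(w(a))$ equals $\partial_t\phi(a)\,u_{i_t}$, and all remaining coordinates vanish.

Let $a$ now be the unconstrained minimizer of $\phi$, and write $b_t=1-a_t$, so that $e_t=((1-\eta)b_t-b_{t-1})_+$. Replacing every $b_t$ by $(b_t)_+$ increases no $e_t$, and it strictly lowers $\sum_ta_t^2$ if some $a_t>1$. Thus $a_t\le1$ for all $t$.

Next, $\phi(a)\le\phi(1,\dots,1)=\mu\ell$ gives $\sum_te_t^2\le4\mu\ell$, and so $\sum_te_t\le3\ell\sqrt\mu$. From $b_0=0$, the recursion $b_t\le(b_{t-1}+e_t)/(1-\eta)$, and (13), we get $b_t\le1/2$.

Hence $a\in[\frac12,1]^{2\ell}$, and $\bar w=w(a)$ satisfies

$$\nabla F(\bar w)=0,\qquad\|\bar w\|_0\le2\ell q\le k,\qquad\|\bar w\|\le\sqrt{2\ell}.$$

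**The reduction.** The rescaled functions $w\mapsto F_j(\sqrt{2\ell}\,w)/(2\ell)$ belong to the class in the theorem. Running the protocol on them and scaling back gives, with probability at least $2/3$, a vector within $\sqrt{2\ell}/20$ of $\bar w$.

Let $\hat x$ be the average of its blocks $\ell+1,\dots,2\ell$. By the Cauchy–Schwarz inequality, $\|\hat x-\bar a\,u_{i_\ell}\|\le\sqrt2/20$ for some $\bar a\ge\frac12$. For every $i\ne i_\ell$,

$$\langle u_{i_\ell}-u_i,\hat x\rangle\ge\frac{1-\eta}2-\frac{\sqrt2}{10}>0.$$

So $i_\ell$ is the unique maximizer of $\langle u_i,\hat x\rangle$.

Let Alice simulate the master. A protocol with $t$ rounds then solves pointer chasing with at most $2t+1$ messages and $tp^C+\lceil\log_2H\rceil$ bits, where the last message announces the answer.

Suppose that $2t+1\le\ell-2$. Since $\ell\le\sqrt p$ and $H\le p^{D+1}$, the protocol uses $\mathcal O(p^{C+1/2})$ bits. The Fact requires at least $c_1p^{C+2}-c_2(D+1)\sqrt p\log p$ bits, a contradiction for large $k_0$. Therefore $t>(\ell-3)/2$, which is at least $c\sqrt{k\log\kappa}$ for a constant $c>0$ depending only on $C$. □
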